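# A Converse to Lloyd's Theorem: Multiple Scattering and the Range of the Self-Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the self-energy of a lattice Hamiltonian with independent, identically distributed real site energies is exactly a number. Take any translation invariant complex hopping of finite range on $\mathbb Z^d$, and energies in the half-plane above the numerical range. We show that the self-energy is identically a number if and only if the distribution is Cauchy (possibly of zero width) or the hopping is one way. Otherwise it has infinite range. No moments or regularity are assumed. For hermitian or non-negative hopping, these are also the only cases in which the coherent potential approximation gives the exact diagonal Green's function. For a chain with weak bounded disorder, we settle the question in each gap of the clean spectrum in terms of its winding number.

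## 1. Introduction

Very few disordered Hamiltonians can be averaged in closed form. The standard example is Lloyd's model [1], with Cauchy site energies. Others came out of the non-hermitian problem of Hatano and Nelson [2]. All have the form

$$H=H_0+W,\qquad (H_0)_{xy}=t_{xy},\quad t_{xx}=0,\qquad W_{xy}=w_x\delta_{xy},\tag{1}$$

with independent real $w_x$. Except in Section 3, the sites form the infinite lattice $\mathbb Z^d$, the $w_x$ have a common distribution $P$, and $t_{xy}=t_{y-x}$. The Hatano–Nelson chain has $t_{\pm1}=\frac t2e^{\pm h}$ with $t>0$. With $G(z)=(z-H)^{-1}$, the self-energy is the matrix defined by

$$\langle G(z)\rangle=\big(z-H_0-\Sigma(z)\big)^{-1}.\tag{2}$$

Feinberg and Zee [3] solved two limits of the chain: a single impurity, and hopping in one direction only. Brézin and Zee [4], cited below as BZ, expanded $\Sigma$ in the amplitude $v=w/(1-w\overline{G_0})$, where $\overline{G_0}$ is the diagonal element of $G_0=(z-H_0)^{-1}$. They found that through third order $\Sigma$ is a number, that is, a multiple of the identity. For the Cauchy distribution they found, to all orders,

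$$\Sigma=\frac{\langle v\rangle}{1+\langle v\rangle\overline{G_0}}.\tag{3}$$

As Mudry et al. [5] pointed out, this averaging is justified in general only away from a strip around the real axis. Until Section 6 we therefore take

$$\operatorname{Im}z>b,\qquad b=\sup\operatorname{spec}\frac{H_0-H_0^*}{2i}.\tag{4}$$

For hermitian hopping this is the whole upper half-plane.

It is natural to ask whether this list is complete. *For which distributions and which hoppings is the self-energy a number?*

The Lloyd model is often described as the only solvable case (see, for example, [6]), but we know of no proof of such a statement. Lloyd's formula has been extended to other operators with Cauchy potentials [7, 8], and that work concerns sufficiency. In the other direction, it is classical that a crossed diagram makes $\Sigma$ non-local at fourth order [9]. Likewise, the coherent potential approximation (CPA) [10] misses the eighth moment of the density of states; see Chen et al. [11].

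These calculations rule out distributions with enough moments when the particle can hop to a neighbor and straight back. But the Cauchy distribution has no moments, and a second solvable distribution need not have any. In fact we will exhibit non-Cauchy distributions whose self-energy is a number to every order in $1/z$. Moreover, with complex hopping the crossed diagrams can cancel one another.

We count a point mass as a Cauchy distribution of zero width. We call a hopping of finite range *one way* if all its steps lie in an open half-space $e\cdot s>0$. Our results are as follows.

* For any $P$ and any complex hopping of finite range, $\Sigma$ is a number throughout (4) if and only if $P$ is Cauchy or the hopping is one way. Otherwise $\Sigma$ has infinite range (Theorem 2).
* On any graph with uniformly summable non-negative hopping and a tight family of site distributions, let $x\neq y$. Then $\Sigma_{xy}\not\equiv0$ if and only if both sites are non-Cauchy and a closed walk passes through both (Theorem 1).
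* For summable hopping that is hermitian or non-negative and has a closed walk, the CPA gives the exact $\langle G_{00}\rangle$ only for Cauchy $P$. In the hermitian case we also find the precise time at which it first fails (Theorem 3).
* For a chain of finite range with weak, bounded, non-constant disorder, the gaps in which $\Sigma$ is a number are those of extremal winding number, apart from isolated energies (Theorem 4).

The method is to send $z$ to infinity along a specially chosen sequence. Along it, the effect of repeated scattering at a site becomes proportional to a single function $V(z)$, however small or irregular that function may be.

## 2. One Site without Moments

As in BZ, let $g_l(z)=\langle(z-w)^{-l}\rangle$ and $g=g_1$. Put

$$\delta_l=g_l-g^l,\qquad V=\delta_2,\qquad F=1/g .$$

Since $F'=1+VF^2$, we have $V\equiv0$ exactly when $g=1/(z-c)$ with $\operatorname{Im}c\le0$, that is, when $P$ is Cauchy. Then all the $\delta_l$ vanish. For every other $P$ we must compare $\delta_l$ with $V$.

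We recall some standard facts [12]. A bounded analytic function $f\not\equiv0$ on the upper half-plane factors as

$$f(z)=\text{const}\cdot e^{i\tau z}B(z)\exp\Big(i\int\frac{1+Ez}{E-z}\,d\mu(E)\Big).\tag{5}$$

Here $\mu$ is a finite measure, and $B$ is a Blaschke product whose zeros satisfy $\sum_k\operatorname{Im}a_k/(1+|a_k|^2)<\infty$. The number $\tau=\tau(f)\ge0$ is the largest for which $e^{-i\tau z}f$ is bounded. It equals $-\limsup_{y\to\infty}y^{-1}\log|f(iy)|$. The same holds in a shifted half-plane, and $\tau(f)$ does not depend on the shift. If $f=\int_0^\infty e^{iz\theta}k(\theta)\,d\theta$ with $k$ of polynomial growth, then $\tau(f)=\inf\operatorname{supp}k$ (Paley–Wiener).

Call a sequence $z\to\infty$ *adapted* to $f$ if $\liminf\operatorname{Im}z/|z|>\frac12$ and

$$f(z+\zeta)/f(z)\to e^{i\tau(f)\zeta}\quad\text{locally uniformly in }\zeta\in\mathbb C .$$

A translate of an adapted sequence is adapted. The next lemma is in the spirit of the Ahlfors–Heins theorem and of Wiman–Valiron theory.

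**Lemma 1.** *Any finite set of non-zero bounded analytic functions on a half-plane $\operatorname{Im}z>c$ has a common adapted sequence.*

*Proof.* We may take $c=0$. From (5),

$$\frac{f'}{f}-i\tau=i\int\frac{1+E^2}{(E-z)^2}\,d\mu(E)+\sum_k\frac{2i\operatorname{Im}a_k}{(z-a_k)(z-\bar a_k)} .$$

Let $|z-iR|\le R/4$, with $R\to\infty$. Any point $u$ with $|u-iR|\ge R/2$ satisfies $|z-u|\ge(R+|u|)/10$. By dominated convergence, the integral and the zeros with $|a_k-iR|\ge R/2$ contribute $o(1)$, uniformly in $z$.

Each remaining zero contributes at least $\text{const}/R$ to the tail of the convergent Blaschke sum. Hence their number $n_R$, taken over all the given functions, is $o(R)$. They contribute at most $2S(z)$ to $|f'/f-i\tau|$, where $S(z)$ is the sum of $|z-a_k|^{-1}$ over these zeros.

The area mean of $S$ over the disc $|z-iR|\le R/8$ is at most $16n_R/R$. Choose $z_R$ in that disc with $S(z_R)\le16n_R/R\to0$. The distance from $z_R$ to these zeros then tends to infinity, so $S(z_R+\zeta)\le2S(z_R)$ for bounded $\zeta$ and large $R$. Thus $f'/f\to i\tau$ uniformly on discs of fixed radius about $z_R$. Integration gives the claim. ∎

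For non-Cauchy $P$, the function $V$ is bounded in $\operatorname{Im}z>1$. From now on we write $\tau=\tau(V)$.

**Lemma 2.** *Along a sequence adapted to $V$,*

$$\frac{\delta_l}{V}\to c_l=\frac{(-i\tau)^{l-2}}{(l-1)!}\qquad(l\ge2).\tag{6}$$

*Moreover, for each $\eta>0$ there is a $C_\eta$ such that, from some point of the sequence on, $|\delta_l|\le C_\eta\eta^{l-2}|V|$ for all $l\ge2$.*

*Proof.* For $|\zeta|<\operatorname{Im}z$,

$$\sum_{l\ge2}(-\zeta)^{l-1}\delta_l(z)=\frac1{F(z+\zeta)}-\frac1{F(z)+\zeta}=-\frac{\int_0^\zeta(VF^2)(z+u)\,du}{F(z+\zeta)\,(F(z)+\zeta)} .\tag{7}$$

We have $F(z+u)/z\to1$ uniformly for bounded $u$. So (7), divided by $V(z)$, tends locally uniformly to $-\int_0^\zeta e^{i\tau u}du$. Comparing coefficients gives (6). Cauchy's estimate on $|\zeta|=1/\eta$ gives the bound. ∎

The number $\tau$ has a simple meaning. Let $\chi(\theta)=\langle e^{-i\theta w}\rangle$. Then *$[0,\tau]$ is the longest interval starting at $0$ on which $\chi$ is an exponential $e^{-ic\theta}$.* To see this, note that

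$$g=-i\int_0^\infty e^{iz\theta}\chi\,d\theta,\qquad V=\int_0^\infty e^{iz\theta}(\chi*\chi-\theta\chi)\,d\theta ,$$

with the convolution taken on the half-line. If $\chi$ is an exponential on $[0,a]$, the second integrand vanishes there, so $\tau\ge a$. Conversely, if $\tau>0$, integrating $F'=1+VF^2$ gives $F(iy)=iy-c+O(y^2e^{-\tau y})$. Here $\operatorname{Im}c\le0$, because $\operatorname{Im}F(iy)\ge y$. Hence $g(iy)-(iy-c)^{-1}=O(e^{-\tau y})$, and $\chi=e^{-ic\theta}$ on $[0,\tau]$.

Every $\tau>0$ occurs. For $\gamma>0$, the function

$$F(z)=z+\gamma\tan(\tau z/2)\tag{8}$$

preserves the upper half-plane and has $F(iy)/iy\to1$. It therefore defines a probability distribution, which is purely atomic. For it, $V(z)\sim2\gamma\tau z^{-2}e^{i\tau z}$ as $z\to i\infty$.

## 3. Multiple Scattering between Two Sites

In this section the sites form any countable set. We assume that

$$\sum_y|t_{xy}|\le T,\qquad \sum_x|t_{xy}|\le T,$$

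and that the distributions $P_x$ of the independent energies form a tight family. Quantities from Section 2 acquire a site index.

We first check that (2) makes sense throughout (4). There $\|G\|\le(\operatorname{Im}z-b)^{-1}$ and

$$-\operatorname{Im}(\psi,G\psi)\ge(\operatorname{Im}z-b)\|G\psi\|^2 .$$

Choose $M$ with $P_x([-M,M])\ge\frac12$ for all $x$, and let $\Pi$ project onto the sites with $|w_x|\le M$. Then $\|\Pi\psi\|=\|\Pi(z-H)G\psi\|\le(|z|+T+M)\|G\psi\|$, while $\langle\|\Pi\psi\|^2\rangle\ge\frac12\|\psi\|^2$. So $-\operatorname{Im}\langle G\rangle$ is bounded below by a positive constant.

It follows that $\langle G\rangle^{-1}$ exists, is analytic, and has non-negative imaginary part. By polarization, each $\Sigma_{xy}$ is a quotient of bounded analytic functions. Thus *either $\Sigma_{xy}\equiv0$, or its zeros are isolated and its boundary values are non-zero almost everywhere.*

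A *walk* of length $n$ is a sequence $\omega=(x_0,\dots,x_n)$ whose amplitude $t(\omega)=\prod_j t_{x_{j-1}x_j}$ is non-zero. Let $D(x,y)$ be the length of the shortest walk from $x$ to $y$. When the distances are finite, put

$$A_{xy}=\big(H_0^{D(x,y)}\big)_{xy},\qquad \ell=2D(x,y)+D(y,x).$$

We also need the entire function

$$B_0(u)=\sum_{k\ge1}\frac{(-u)^{k-1}}{k!^2}=\frac{1-J_0(2\sqrt u)}{u}.$$

It is positive for all real $u$. For $u\le0$ this follows from the series, and for $u>0$ from $J_0<1$.

**Theorem 1.** *Let $x\ne y$.*

*(i) If $P_x$ or $P_y$ is Cauchy, or if no closed walk passes through both sites, then $\Sigma_{xy}\equiv0$.*

*(ii) Otherwise, along any sequence adapted to $V_x$ and $V_y$,*

$$\frac{\Sigma_{xy}(z)}{z^{5-\ell}\,V_x(z)V_y(z)}\to\begin{cases}A_{xy}^2A_{yx},&\ell>3,\\[2pt] t_{xy}^2t_{yx}\,B_0(t_{xy}t_{yx}\tau_x\tau_y),&\ell=3.\end{cases}\tag{9}$$

*In particular, for non-negative hopping, $\Sigma_{xy}\equiv0$ only in the cases listed in (i).*

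*Proof. Step 1: the expansion.* Take $z$ large with $\operatorname{Im}z\ge|z|/2$. Then $|z-w|\ge|z|/2$, and by tightness $zg_u\to1$ uniformly in the site $u$. Put

$$m_u(l)=g_{u,l}/g_u^l=1+\epsilon_u(l).$$

We have $m_u(0)=m_u(1)=1$ and $|m_u(l)|\le3^l$, and $m_u(l)\to1$ for fixed $l$. Let $m(\omega)=\prod_um_u(n_u)$, where $n_u$ is the number of visits of $\omega$ to $u$. The usual expansion in powers of the hopping (the locator expansion [9]) reads

$$\langle G_{xy}\rangle=\sum_{\omega:x\to y}t(\omega)\,g_{x_0}\cdots g_{x_n}\,m(\omega).\tag{10}$$

We invert (10) by a geometric series about its $n=0$ term. The walks of length one reproduce $H_0$, and we are left with

$$\Sigma_{xy}=\delta_{xy}\Big(z-\frac1{g_x}\Big)+\sum_{\omega:x\to y,\ n\ge2}t(\omega)\,g_{x_1}\cdots g_{x_{n-1}}\,\nu(\omega),\tag{11}$$

$$\nu(\omega)=\sum_{I\subset\{1,\dots,n-1\}}(-1)^{|I|}\prod_{\omega'}m(\omega').\tag{12}$$

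The product runs over the pieces $\omega'$ obtained by cutting $\omega$ at the times in $I$. Consecutive pieces share an endpoint. The pieces contain at most $2n$ visits in all, so $|\nu|\le18^n$, and (11) converges absolutely for large $z$. These formulas also hold for $x=y$.

*Step 2: two cancellations.* Call $\omega$ *reducible* if $\{x_0,\dots,x_j\}$ and $\{x_{j+1},\dots,x_n\}$ are disjoint for some $0\le j<n$. Then adding or removing a cut at time $\max(j,1)$ leaves the product in (12) unchanged. So $\nu(\omega)=0$.

Next regard $\nu$ as a polynomial in the variables $\epsilon_u(l)$. If every $\epsilon_x(l)$ is set to zero, a cut at time $1$ leaves the product unchanged, and again $\nu=0$. The same holds for $y$, with a cut at time $n-1$. We may therefore expand the factors $m_x=1+\epsilon_x$ and $m_y=1+\epsilon_y$ in (12), and keep only the terms containing at least one $\epsilon_x$ and at least one $\epsilon_y$.

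There are at most $8^n$ such terms. In each, the other factors have product at most $16^n$ in modulus. If $\omega$ makes $p$ visits to $x$ and $q$ visits to $y$, it follows that

$$|\nu(\omega)|\le128^n\max_{l\le p,\ l'\le q}|\epsilon_x(l)\epsilon_y(l')| .\tag{13}$$

*Step 3: the length of an irreducible walk.* We claim that an irreducible walk from $x$ to $y$ has $p,q\ge2$ and

$$n\ge\ell+(p-2)+(q-2).\tag{14}$$

View its steps as a directed multigraph, and let $U$ be the set of sites reachable from $y$ in this graph. The walk cannot leave $U$ once it has entered. If $x\notin U$, it would therefore be reducible. So the steps contain a self-avoiding path from $y$ to $x$.

Remove this path. Out-degree minus in-degree is now $2$ at $x$, $-2$ at $y$, and $0$ elsewhere. We can thus remove, one after the other, two self-avoiding paths from $x$ to $y$. What remains has equal in-degree and out-degree at every site. It has $p-2$ steps leaving $x$ and $q-2$ steps leaving $y$. This proves (14).

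In particular, there are no irreducible walks unless $x$ and $y$ lie on a closed walk. Together with (13) and analyticity, this proves (i).

Equality in (14) requires that the three paths be shortest paths and that all remaining steps start at $x$ or $y$. By balance, those steps also end at $x$ or $y$. So in the case of equality, either $p=q=2$ and $n=\ell$, or $\ell=3$ and $\omega$ alternates between $x$ and $y$.

*Step 4: the limit.* Lemma 2 gives

$$|\epsilon_x(l)|\le4C_\eta|z^2V_x|\,(2\eta|z|)^{l-2},\tag{15}$$

and likewise for $y$. Suppose $2\eta|z|\ge1$. By (13)–(15), the term of $\omega$ in (11), divided by $z^{5-\ell}V_xV_y$, is at most

$$C'_\eta\,|t(\omega)|\,(512\eta)^n$$

in modulus. This is summable over all walks from $x$ if we fix $\eta<1/(512T)$. So we may take the limit one walk at a time.

After the same division, a term containing $\epsilon_x(l)\epsilon_y(l')$ is $O(|z|^{\ell+l+l'-4-n})$. It tends to zero unless $l=p$, $l'=q$ and (14) is an equality. In that case it tends to $(-1)^{|I|}t(\omega)\,c_{x,p}\,c_{y,q}$, by (6).

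Let $j$ be the time of the last visit to $x$, and $j'$ the time of the first visit to $y$. The conditions $l=p$ and $l'=q$ say that $I$ avoids the open intervals $(0,j)$ and $(j',n)$. If $j<j'$, the cuts at times $j,\dots,j'$ are unconstrained and the signs cancel. If $j'<j$, only $I=\emptyset$ remains.

For $\ell>3$, the surviving walks are therefore the concatenations of three shortest paths $x\to y\to x\to y$. Their amplitudes sum to $A_{xy}^2A_{yx}$. For $\ell=3$, they are the alternating walks with $p=q=k+1$, $k\ge1$. These give

$$\sum_{k\ge1}t_{xy}^{k+1}t_{yx}^k\,\frac{(-\tau_x\tau_y)^{k-1}}{k!^2},$$

which is the second line of (9). For non-negative hopping both limits are positive, and adapted sequences exist by Lemma 1. ∎

Thus, for non-negative hopping, $\Sigma$ is diagonal exactly when no closed walk meets two distinct non-Cauchy sites. The single impurity, the infinite one way chain and the Lloyd model are three ways of meeting this one condition.

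When $\tau>0$, equation (7) shows that each $\epsilon(l)$ is exponentially small as $z\to i\infty$. By (11), the distribution (8) then has $\Sigma=-i\gamma$ to all orders in $1/z$. The non-local part found in (9) lies beyond that expansion.

## 4. One Way and Two Way Hopping

We return to identically distributed energies on $\mathbb Z^d$. The amplitudes $t_s$ are now arbitrary complex numbers with finite support $S$.

**Theorem 2.** *If $P$ is Cauchy or the hopping is one way, then $\Sigma(z)=z-1/g(z)$ throughout (4). In every other case, $\Sigma_{0y}\not\equiv0$ for infinitely many $y$.*

*In the latter case $\Sigma(z)$ has infinite range for all $z$ in (4) outside a countable set. If $H_0$ is hermitian, so does $\Sigma(E+i0)$ for almost every real $E$.*

To deal with cancellations in $A_{xy}$ we use the theorem of Duistermaat and van der Kallen [13]: *if the Newton polytope of a complex Laurent polynomial $\varphi$ in $d$ variables contains the origin, then some positive power of $\varphi$ has a non-zero constant term.* Applying it to each $\varphi^j$ shows that infinitely many powers do.

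*Proof.* One way walks are self-avoiding. So in both exceptional cases every $m(\omega')$ in (12) equals $1$, and $\nu=0$ for $n\ge2$. The first statement follows from (11).

Suppose now that $P$ is not Cauchy and the hopping is not one way. Then the convex hull $K$ of $S$ contains $0$. Write $0$ as a convex combination of vertices of $K$, and let $s$ be a vertex with positive weight. Since $s\ne0$, some negative multiple of $s$ lies in $K$. The polytope is rational, so the farthest such multiple is $-(\alpha/\beta)s$ with positive integers $\alpha,\beta$.

Let $f(\xi)=\sum_{r\in S}t_r\xi^r$. The Newton polytope of $\varphi=\xi^{\alpha s}f^\beta$ is $\alpha s+\beta K$, which contains $0$. Take any of the infinitely many $k\ge2$ for which $\varphi^k$ has a non-zero constant term, and put $y=\alpha ks$. That constant term is $(H_0^{\beta k})_{y0}$.

The mean step of any walk lies in $K$. By the choice of $\alpha/\beta$, a walk from $y$ to $0$ therefore needs at least $\beta k$ steps. Hence $D(y,0)=\beta k$ and $A_{y0}\ne0$.

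Since $s$ is a vertex and $0\in K$, a walk from $0$ to $y$ needs at least $\alpha k$ steps, with equality only if every step is $s$. Hence $A_{0y}=t_s^{\alpha k}\ne0$. As $\ell>3$, equation (9) gives $\Sigma_{0y}\not\equiv0$.

The remaining assertions follow from the alternative established at the start of Section 3. ∎

For the Hatano–Nelson chain and the nearest neighbor Anderson model, Theorem 1 gives more. If $P$ is not Cauchy, then $\Sigma_{xy}\not\equiv0$ for *every* pair $x\ne y$. This includes the mixtures of a Cauchy distribution and a point mass produced by the dilution considered in BZ.

## 5. The Density of States and the Coherent Potential

A local approximation might still give the right diagonal Green's function, and hence the right density of states. We test this for the CPA.

Neu and Speicher [6] showed that the CPA amounts to taking the site energies freely independent. We use this form, which needs no moments. With $X_x=(z-w_x)^{-1}$ and $\operatorname{Im}z>T=\sum_s|t_s|$,

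$$G_{\rm CPA}(z)=\sum_{\omega:0\to0}t(\omega)\,\langle X_{x_0}\cdots X_{x_n}\rangle_{\rm free}.$$

In this model $H_0$ is free from $W$. This is Theorem 1 of [6], whose proof applies unchanged to bounded functions of $W$. For hermitian $H_0$ with density of states $\rho_0$, it follows that $G_{\rm CPA}$ is the Stieltjes transform of the free convolution $\rho_0\boxplus P$ [14].

**Theorem 3.** *Let the hopping on $\mathbb Z^d$ be summable, and either hermitian or non-negative. Then $\langle G_{00}\rangle\equiv G_{\rm CPA}$ if and only if $P$ is Cauchy or there is no closed walk.*

*If $H_0\ne0$ is hermitian and $P$ is not Cauchy, the Fourier transforms of the density of states and of $\rho_0\boxplus P$ agree on $[0,2\tau]$, and on no longer interval starting at $0$.*

So the CPA stays exact for exactly twice as long as $\chi$ stays exponential.

*Proof.* Let $\Delta=\langle G_{00}\rangle-G_{\rm CPA}$. It is easier to estimate

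$$\Phi(z)=\sum_{\omega:0\to0,\ n\ge1}\frac{t(\omega)}n\Big[\langle X_{x_1}\cdots X_{x_n}\rangle-\langle X_{x_1}\cdots X_{x_n}\rangle_{\rm free}\Big].$$

This function is bounded and analytic for $\operatorname{Im}z>2T$, and tends to zero as $\operatorname{Im}z\to\infty$. Both averages are cyclic and translation invariant, and $X'=-X^2$. So the $n$ terms produced by differentiation have equal sums over walks, and $\Phi'=-\Delta$.

Let $\kappa_l$ be the free cumulants of $X/g$, so that $\kappa_1=1$. We use three standard facts [15].

* The moment $m(l)$ is the sum of $\prod_B\kappa_{|B|}$ over the non-crossing partitions of $l$ points, where $B$ runs over the blocks.
* Mixed cumulants of free variables vanish.
* The number of non-crossing partitions of $l$ points, and the modulus of their Möbius function, are at most $4^l$.

By Möbius inversion, for $l\ge2$ the cumulant $\kappa_l$ equals $\epsilon(l)$ plus a polynomial in $\epsilon(2),\dots,\epsilon(l-1)$. This polynomial has no constant term, since the higher cumulants of a constant vanish. For large $z$ in our sector, and with an absolute constant $C$, we get

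$$|\kappa_l|\le C^l,\qquad|\kappa_l|\le C^l\max_{j\le l}|\epsilon(j)|,\qquad\kappa_l\to0 .\tag{16}$$

For non-Cauchy $P$, Lemma 2 also gives $\kappa_l/(z^lV)\to c_l$ along adapted sequences.

The independent average is a sum over partitions of the times $1,\dots,n$ in which each block sits at one site and blocks at the same site do not cross. The free average keeps only the partitions with no crossing at all. Hence

$$\Phi=\sum_\omega\frac{t(\omega)}n\,g^n\sum_\pi\prod_{B\in\pi}\kappa_{|B|},\tag{17}$$

where $\pi$ runs over those of these partitions in which two blocks at different sites cross. There are at most $4^n$ of them. If $P$ is Cauchy or there is no closed walk, then $\Phi\equiv0$.

Otherwise, let $L\ge2$ be the length of the shortest closed walk. In each $\pi$ select two crossing blocks, of sizes $p,q\ge2$. Cyclically successive visits to a site are at least $L$ steps apart, so $n\ge L\max(p,q)$. Therefore

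$$n-2L\ge L\big(\max(p,q)-2\big)\ge p+q-4.\tag{18}$$

Follow a sequence adapted to $V$. Apply (15) and the second bound in (16) to the selected blocks, and the first bound in (16) to the others. The term of $\omega$ in (17), divided by $z^{4-2L}V^2$, is then at most $C'_\eta|t(\omega)|(C'\eta)^n$, with $C'$ absolute. For small $\eta$ we may again take the limit term by term. A term survives only if $n-2L=p+q-4$ and all other blocks are singletons. Its limit is then $t(\omega)c_pc_q/n$. Calling the sum of these limits $\Gamma$, we have

$$\Phi(z)\big/\big(z^{4-2L}V(z)^2\big)\to\Gamma .\tag{19}$$

If $L\ge3$, the hopping is not hermitian, so it is non-negative. Equality in (18) forces $p=q=2$ and $n=2L$. All surviving terms are positive, and a shortest closed walk traversed twice supplies one. Hence $\Gamma>0$.

If $L=2$, equality means $n=p+q$. The walk then alternates between $0$ and some $s$, with $p=q=k\ge2$. This gives

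$$\Gamma=\frac12\sum_s(t_st_{-s})^2\,B_1(t_st_{-s}\tau^2),\qquad B_1(u)=\sum_{j\ge0}\frac{(-u)^j}{(j+1)!\,(j+2)!}=\frac1u\Big(1-\frac{J_1(2\sqrt u)}{\sqrt u}\Big).$$

Under either hypothesis $t_st_{-s}\ge0$. Also $B_1>0$ on $[0,\infty)$, because $J_1(a)<a/2$ for $a>0$. Again $\Gamma>0$.

Thus $\Phi\not\equiv0$. Since $\Phi$ tends to zero at $i\infty$, also $\Delta\not\equiv0$.

Finally, choose a sequence adapted to both $V$ and $\Phi$. Applying (19) to this sequence and to its translates gives $\Phi(z+\zeta)/\Phi(z)\to e^{2i\tau\zeta}$. So $\tau(\Phi)=2\tau$. Cauchy's estimate gives $\tau(\Delta)\ge\tau(\Phi)$, and integration along vertical lines gives the reverse inequality. For hermitian $H_0$, the function $i\Delta$ is the integral of $e^{iz\theta}$, over $\theta>0$, against the difference of the two Fourier transforms. The Paley–Wiener theorem completes the proof. ∎

As a check, take a chain with hopping $J$ and bounded disorder of variance $\sigma^2$. Then $V\sim\sigma^2z^{-4}$, $\tau=0$ and $\Gamma=J^4/2$. So $\Delta\sim4\sigma^4J^4z^{-9}$. This matches the eighth moment, where each of the two alternating words in $H_0$ and $W$ contributes the value $2\sigma^4J^4$ computed in [11].

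## 6. Holes in the Spectrum

BZ emphasized the hole in the middle of the non-hermitian spectrum. Such holes lie outside the half-plane (4), and the answer there is different.

Take $d=1$ and a non-zero hopping of finite range, with symbol $f(\xi)=\sum_st_s\xi^s$. Let $-r$ and $r'$ be the least and greatest elements of $S\cup\{0\}$. A *gap* is a component of the complement of the clean spectrum $\{f(\xi):|\xi|=1\}$. In each gap, $z-f(\xi)$ has a constant winding number about the origin, lying between $-r$ and $r'$. Call the gap *extremal* if this number is $-r$ or $r'$.

The one-sidedness of $G_0$ in regions of maximal winding, which is behind part (i) below, was observed by Gong et al. [16]. Part (ii) is the converse.

**Theorem 4.** *Let $H=H_0+\lambda W$, with $w$ bounded and not constant.*

*(i) At each $z$ in an extremal gap, and for all sufficiently small $\lambda$, the self-energy is the number (3), with $\lambda w$ in place of $w$.*

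*(ii) In any other gap, at each $z$ outside a discrete set, the self-energy is non-diagonal for all sufficiently small $\lambda\ne0$.*

*How small $\lambda$ must be may depend on $z$.*

*Proof.* For small $\lambda$ the series below converge in norm, and $\langle G\rangle$ is invertible. By reflection we may assume $r'\ge1$. The polynomial $\xi^r(z-f(\xi))$ then has $N=r+r'$ roots $\xi_j(z)$. If $k$ of them lie outside the unit circle, the winding number is $r'-k$. The element $(G_0)_{xy}$ is the coefficient of $\xi^{y-x}$ in the expansion of $1/(z-f)$ on the circle.

(i) Here $k=0$ or $k=N$, so $1/(z-f)$ is analytic on one side of the circle, including $\infty$ in the first case. Hence $G'=G_0-\overline{G_0}$ is strictly triangular. Summing the repeated scatterings at each site gives

$$G=G_0+G_0\,v\,(1-G'v)^{-1}G_0,\qquad v=\operatorname{diag}(v_x).$$

No site occurs twice in any term of this series, so averaging replaces $v$ by $\langle v\rangle$. The result is the Green's function for the constant potential (3).

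(ii) Absorb the mean of $\lambda w$ into $z$, which changes $G_0$ by $O(\lambda)$. Write $\langle G\rangle=G_0+G_0YG_0$. Then $Y=O(\lambda^2)$ and $\Sigma=Y-YG_0Y+O(\lambda^6)$. Through third order, $Y$ is diagonal. At fourth order its off-diagonal part comes from the scattering sequences $xxyy$ and $xyxy$, and the first is cancelled by $YG_0Y$. With $\sigma^2$ the variance of $w$, we obtain the crossed diagram

$$\Sigma_{0y}=\lambda^4\sigma^4\,(G_0)_{0y}^2(G_0)_{y0}+O(\lambda^5)\qquad(y\ne0).$$

It suffices to show that some product $(G_0)_{0y}(G_0)_{y0}$ with $y\neq0$ does not vanish identically in the gap.

Suppose they all vanish. Then $-\partial_z\overline{G_0}=(G_0^2)_{00}=\overline{G_0}^{\,2}$, so $\overline{G_0}$ is either $0$ or $1/(z-c)$.

Work near a point $z_0$ of the gap where the roots are simple and non-zero. Logarithmic differentiation of the factored polynomial gives $1/(z-f)=-\sum_j\xi_j'/(\xi-\xi_j)$. Averaging over the circle, we find

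$$\overline{G_0}=\partial_z\log\prod_{|\xi_j|>1}\xi_j(z).$$

The product of the $k$ outer roots is therefore a polynomial in $z$, of degree at most one.

With finitely many values and their preimages removed, the map $\xi\mapsto f(\xi)$ is a connected covering. Since $0<k<N$, some loop based at $z_0$ therefore carries an outer root to an inner one. Continuation along this loop replaces the $k$ outer roots by a different set of $k$ roots. Their product has strictly smaller modulus. But a polynomial returns to its initial value, which is a contradiction. ∎

For the Hatano–Nelson chain, the inside of the ellipse is extremal and the outside is not. In the one way limit both are extremal.

## 7. Conclusion

For independent, identically distributed real site energies and translation invariant hopping of finite range, the Cauchy distribution and one way hopping are the only ways to make the self-energy a number in the half-plane (4). In every other case it has infinite range, so no scheme with a self-energy of finite range can reproduce $\langle G\rangle$ there. This rests on the asymptotic formula (9), which needs no moments.

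For hermitian or non-negative hopping, the same method shows that the CPA has no further exact cases, even for the diagonal Green's function. For chains with weak bounded disorder, we found that the formula (3) of BZ is exact in the extremal gaps, and that the self-energy is non-local at generic energies in all the others.

We have not treated holes in the spectrum at strong disorder or in higher dimensions, or the CPA for hopping that is neither hermitian nor non-negative.
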